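# ALGORITHMIC COLLUSION WITH MANY PRICES: JOINT-MONOPOLY OUTCOMES ON BOTTOM-HEAVY GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen, Misra and Pai (2021) prove that two identical UCB sellers with two prices and noiseless demand settle on the higher price. We determine which price is selected when any number of sellers of substitute goods choose among many prices, under independent Gaussian noise of any size. We assume that most prices on the grid crowd near an unprofitable floor. Suppose a price tried $n$ times receives an exploration bonus proportional to $L/n$. In symmetric markets where undercutting pays and hurts rivals, all sellers then end up charging exactly the joint-monopoly price forever, with probability tending to one as $L$ and the grid size grow at suitable rates. Under explicit payoff conditions, asymmetric sellers reach the proportional bargaining solution. For the fixed-horizon square-root bonus in symmetric markets we prove less: the joint-monopoly price becomes by far the most used price at some date.

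## 1. Introduction

A seller who delegates pricing to a bandit algorithm supplies a list of candidate prices and decides how much to explore. The algorithm then learns from the seller's own profits and ignores the competition. What prices emerge when every seller in a market does this?

Hansen, Misra and Pai (2021), henceforth HMP, show that the answer can be collusive. Their simulations, with 91 prices, reach the joint-monopoly price when noise is low. Their theorem covers two identical firms, two prices and no noise. Its proof observes that both algorithms hold the same data after two periods and therefore move together ever after. With three prices, or with independent noise, the data generally differ. Moreover, a model with only two prices cannot say how high prices will go.

In this paper we prove a selection theorem with many prices, any number of firms and noisy profits. The firms need not share payoffs, data or tuning. Under conditions stated below, with high probability they freeze on one identified price profile. In symmetric markets it is the joint-monopoly price. In asymmetric markets it is the proportional bargaining solution of Kalai (1977), with the exploration constants as bargaining weights.

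The result has two main restrictions. The grid must be *bottom-heavy*: as prices are added, they accumulate at a floor too low to be attractive. And permanence is proved for a bonus that decays like $1/n$, with a scale fixed in advance. For the bonus that decays like $1/\sqrt n$ we identify the same price in symmetric markets but do not prove that it lasts. HMP's theorem, which has no noise and a bonus that grows with calendar time, is therefore not a special case of ours.

The closest extension of HMP is Douglas, Provost and Sundararajan (2026). They treat symmetric deterministic bandit algorithms in a prisoner's dilemma with deterministic payoffs. Durmann, Oberlechner and Bichler (2026) prove that mean-based algorithms approach competitive prices in Bertrand markets, and find high UCB prices numerically. For misspecified least-squares pricing, Cooper, Homem-de-Mello and Kleywegt (2015) and Wu and Zeevi (2026) find a continuum of possible limits. Baek, Farias and Wu (2026) obtain supra-competitive limits when initial prices are similar. Banchio and Mantegazza (2022) study coupling between Q-learners. To our knowledge, no earlier published theorem derives the exact joint-monopoly price from independent index algorithms with many prices and independent noise.

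Our argument builds on two older ideas. Weber (1992) analyzes index rules through a declining "prevailing charge". Karandikar, Mookherjee, Ray and Vega-Redondo (1998) and Stimpson and Goodrich (2003) show that satisficers with slowly adjusting aspirations tend to cooperate. We show that the index algorithms generate such aspirations themselves, and that a bottom-heavy grid keeps these aspirations aligned across firms.

Section 2 gives the model, Section 3 the results, and Section 4 the applications. Section 5 concludes. Proofs are in the Appendix.

## 2. Competitive Bandits Setup

There are $N\ge2$ firms. Firm $i$ has an infinite ladder of prices $x_i^1>x_i^2>\cdots$ and experiments with the first $K$ of them. Its expected profit $\pi_i(p)$ is bounded and nondecreasing in each rival's price. As all firms move down their ladders, $\pi_i(p)$ converges to a *floor profit* $\pi_i^0$. We hold the ladders fixed and let $K$ grow, which is the sense in which the grid is bottom-heavy. Markups that fall by a fixed percentage at each step are one example.

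In period $t$ the firms set prices $p_t$. Firm $i$ observes only $\pi_i(p_t)+\varepsilon_{i,t}$. The shocks are $N(0,\sigma_i^2)$ with $\sigma_i>0$, independent across firms and periods.

Each firm first tries every price once, in any order chosen independently of the shocks. It then charges the price with the highest index
$$I_{i,x}=\bar\pi_{i,x}+w_i\,(L/n_{i,x})^{\alpha}.$$
Here $n_{i,x}$ is the number of past uses of $x$ and $\bar\pi_{i,x}$ is their average profit. The constant $w_i>0$ is firm $i$'s tuning, and $L$ is the scale of exploration. Ties have probability zero.

We consider two exponents.

* With $\alpha=1/2$, $w_i=1$ and $L=2\ln T$, this is HMP's index, due to Auer, Cesa-Bianchi and Fischer (2002), with the horizon $T$ in place of the current date.
* With $\alpha=1$, it is the type of bonus used by Kolter and Ng (2009) and by Simchi-Levi, Zheng and Zhu (2022). This is also a UCB rule. In a stationary problem, $I_{i,x}+\nu$ exceeds the true mean at all sample sizes with probability at least $1-e^{-2w_iL\nu/\sigma_i^2}$, and adding the same $\nu>0$ to every index changes no decision.

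## 3. Theoretical Foundations

### 3.1. *The selected prices*

Define firm $i$'s normalized gain as $g_i(p)=(\pi_i(p)-\pi_i^0)/w_i$.

**Definition.** Let $p^*$ be a price profile and $v=\min_i g_i(p^*)$. We call $p^*$ a *cartel profile* if the following hold for some $u\in(0,v)$ and some integer $k_0$. The first $k_0$ prices of each ladder are called *high* and the rest *low*.

* **(C1)** A firm with a low price gains at most $u$, whatever its rivals charge.
* **(C2)** At every $p\ne p^*$ that contains a high price, some firm with a high price gains at most $u$.
* **(C3)** If $p\le p^*$, $p\neq p^*$ and $p_i=p_i^*$, then $g_i(p)\le u$.
* **(C4)** Every firm has a strictly profitable unilateral deviation from $p^*$.

By (C1) and (C2), $p^*$ uniquely maximizes $\min_i g_i$. It is thus the proportional bargaining solution on the grid. By (C4), it is not a Nash equilibrium. The definition is easy to check in two leading cases.

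**PROPOSITION 1.**

(1) *Let the firms have the same ladder, profit function and $w_i$. Let the joint-monopoly price $x^*$ uniquely maximize $\pi_i(x,\dots,x)$, with value $\pi^*$. Suppose that:*

* *prices far enough down the ladder earn at most some fixed amount below $\pi^*$, whatever rivals charge;*
* *when all charge $x^*$, a one-step cut by any rival strictly lowers a firm's profit;*
* *all charging $x^*$ is not a Nash equilibrium.*

*Then $(x^*,\dots,x^*)$ is a cartel profile.*

(2) *In a possibly asymmetric duopoly, let $p^*$ uniquely maximize $\min_i g_i$, with value $v>0$. Suppose that a one-step cut from $p^*$ is strictly profitable for each firm. Suppose also that both gains are at most some fixed amount below $v$ whenever either price is far enough down its ladder. Then $p^*$ is a cartel profile.*

### 3.2. *Main Results*

The constants below depend on the market, the noise variances and the $w_i$, but not on $K$ or $L$.

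**THEOREM 1.** *Let $\alpha=1$ and let $p^*$ be a cartel profile. There is a constant $C$ such that the following holds for all $L\ge3$ and $2\le K\le L^{1/N}$. With probability at least*
$$1-C\,\frac{(\ln L)^{14}}{K},$$
*the firms charge exactly $p^*$ in every period $t\ge 2KL/v$.*

The probability tends to one if, for example, $K=\lfloor L^{1/N}\rfloor$ and $L\to\infty$. The theorem yields both of the features that HMP establish: prices eventually move in lockstep, and the share of non-collusive periods vanishes. Restarting the algorithms turns this into an almost sure statement.

**COROLLARY 1.** *Under the assumptions of Theorem 1, let the firms restart together in epochs of length $T=2^k$, using $L=\sqrt T$ and $K=\max\{2,\lfloor L^{1/N}\rfloor\}$. Almost surely, the number of periods up to $t$ in which prices differ from $p^*$ is $O(t^{3/4})$.*

The square-root bonus singles out the same price.

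**THEOREM 2.** *Let $\alpha=1/2$ and let the market satisfy Proposition 1(1). For every $\zeta>0$ there are constants $M,K_0,C$ such that the following holds whenever $K_0\le K\le L^{1/N}$. With probability at least $1-C/L$, there is a date $t\le CKL$ by which*

(1) *the firms have jointly charged $x^*$ at least $ML$ times, and*

(2) *no firm has charged any single price in more than $\zeta ML$ of the remaining periods.*

Proofs are in Appendix sections A.3 and A.4.

The intuition for Theorem 1 is as follows. A firm's second-highest index acts as an aspiration. It never rises, and the firm keeps a price for as long as that price's index stays above it. While aspirations exceed $u$, some firm with a high price is disappointed at every profile other than $p^*$ that contains one. This limits the time spent at high prices. Nearly all experiments therefore take place near the floor, where normalized gains are close to zero. As a result, every firm's aspiration is close to $KL/t$. The algorithms share a clock even though they share no data.

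As this common aspiration falls, $p^*$ is the first profile to satisfy everybody. Noise ensures that the firms try it together before any other profile does so. Once they do, they have a positive chance of never leaving. The main difficulty arises when an aspiration is very close to the profit at $p^*$. Temporary collusive spells can then be long enough to disturb the clock, and Section A.3 shows that they rarely do.

## 4. Economic Relevance

HMP simulate the demand $0.48-0.9p_i+0.6p_j$ with zero cost on the price range $[0.10,1.00]$. Take the ladder $1.00,0.99,\dots,0.11$, followed by any sequence decreasing to $0.10$, and equal $w_i$. The best common price is $0.80$, which earns $0.192$. A price of at most $0.11$ earns less than $0.11$. Cutting to $0.53$ against $0.80$ earns more than $0.25$. Proposition 1(1) applies, so Theorem 1 selects $0.80$, twice the competitive price of $0.40$. It does so for any fixed noise variance, once $K$ and $L$ are large enough.

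Proposition 1(1) also covers symmetric logit and homogeneous-good Bertrand markets with any number of firms and a ladder decreasing to marginal cost. The best common price must be unique, and the ladder must contain a profitable undercut of it.

The inequalities in (C1)–(C4) have slack. The same profile is therefore selected after small asymmetric changes in profits or tuning that respect Section 2.

None of this contradicts HMP's finding that heavy noise restores competition. They raise the noise while holding the algorithm fixed. We fix the noise and raise the scale of exploration.

## 5. Conclusion

Independent index algorithms can find the joint-monopoly price without observing one another and without holding the same data. In our setting, the price grid and the exploration constants determine both the level of prices and the division of the gains. These settings may therefore matter for competition policy even when an algorithm never reads a rival's price.

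Our results are asymptotic and the constants are large. We do not know whether exact selection holds on uniform grids, or whether the outcome in Theorem 2 is permanent. Bonuses that grow with calendar time, and non-Gaussian noise, are also left open.

## Appendix A. Proofs

### A.1. *Preliminaries*

Sections A.1 and A.2 cover both values of $\alpha$.

Subtracting $\pi_i^0$ and dividing by $w_i$ leaves firm $i$'s choices unchanged. We therefore assume $\pi_i=g_i$ and $w_i=1$. Put
$$\ell=\ln L,\qquad \gamma=(v-u)/2,\qquad B(n)=L^\alpha n^{1-\alpha}.$$
Fix constants $M\ge1$ and $\eta\in(0,\gamma]$, to be chosen later. The letter $C$ denotes a constant, which may change from line to line and may depend on $M$ and $\eta$. The letter $C_1$ denotes one that does not depend on $M$ or $\eta$. Throughout, $K\le L^{1/N}$ is large and $o(1)$ refers to $K\to\infty$.

We call $p_i^*$ firm $i$'s *target*. It is a high price by (C1). A *visit* is a maximal string of consecutive periods in which a firm charges one price. A *run* is a maximal string of periods with $p_t=p^*$. A price not currently charged is *resting*.

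Before period $t$, firm $i$ has used $x$ a total of $n_{i,x}(t)$ times and earned $S_{i,x}(t)$ from it. The profile $p^*$ has been charged $A(t)$ times. Let $r_i(t)$ be firm $i$'s second-highest index, giving untried prices index $\infty$. Only the highest index changes in a period, so $r_i$ is nonincreasing and is constant during a visit. Define the *surplus*
$$Z_{i,x}=n_{i,x}(I_{i,x}-r_i)=S_{i,x}+B(n_{i,x})-n_{i,x}r_i .$$
It is nonnegative for the current price and nonpositive for resting prices. Each period of a visit adds at least $\pi_i(p_t)+\varepsilon_{i,t}-r_i$ to the surplus, with equality if $\alpha=1$. The visit ends when the resulting total becomes negative.

Let $\theta$ be the first period in which $A(t)\ge ML$ or $r_i(t)<v-\eta$ for some $i$. Before $\theta$, every $r_i$ is at least $u+\gamma$.

We use three standard facts.

**(F1) Regular shocks.** For each firm, sort the periods into $K+1$ classes. One class consists of the periods with $p_t=p^*$, and the other periods are grouped by own price. A period's class is determined before its shock, so successive shocks in a class are i.i.d. normal. We may take each class's sequence of shocks to be infinite.

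Let $\mathcal R$ be the event that every block of $k$ consecutive shocks in a class, starting among the first $L^2$, has a sum of absolute value at most $\sqrt k\ln(L+k)$. A union bound gives $\Pr(\mathcal R)=1-O(1/L)$. For $k\le L^2$ the bound is at most $3\ell\sqrt k$, and hence at most $\gamma k/8+C\ell^2$.

**(F2) Counting.** Suppose each of a sequence of trials succeeds with conditional probability at most $q$. Outside an event of probability $O(1/L)$, any $m$ consecutive trials among the first $L^2$ contain at most $2qm+\ell^2$ successes. If the conditional probability is at least $q$, they contain at least $qm/2-\ell^2$. Both claims follow from the exponential Markov inequality and a union bound.

**(F3) Staying.** A Gaussian random walk whose drift is at least a positive constant stays positive forever with probability at least $1/C$.

A *high pair* $(i,x)$ is a firm together with one of its high prices. It is an *upper pair* if $x>p_i^*$.

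**LEMMA 1.** *The high pairs can be listed, with the upper pairs first, so that the following holds. If $p\ne p^*$ uses $(i,x)$ and no earlier pair, then $\pi_i(p)\le u$.*

PROOF. Let $q$ be the profile of the highest prices not yet listed. Initially $q\ge p^*$. While $q\ne p^*$, (C2) gives a firm $i$ with a high price and $\pi_i(q)\le u$. Monotonicity rules out $q_i=p_i^*$. List $(i,q_i)$ and update $q$.

When $q=p^*$, list the $N$ targets. Afterwards, continue to list pairs using (C2) until no high price remains.

A profile $p$ that uses $(i,x)$ and no earlier pair satisfies $p\le q$ and $p_i=q_i$, for the $q$ at which $(i,x)$ was listed. The claim follows from monotonicity, or from (C3) in the case of a target. ∎

**LEMMA 2.** *Let $t_0=\lceil aKL\rceil$ for a small enough constant $a>0$. On $\mathcal R$:*

(a) *$r_i(t)>1+\sup\pi_i$ for all $t\le2t_0$.*

(b) *Before $\theta$, each price is used at most $CL$ times, so $\theta\le CKL$. Each upper pair is used at most $C_1L$ times. In the setting of Theorem 2 with $\eta\le M^{-1/2}$, each price is used at most $C_1\sqrt M L$ times outside runs.*

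(c) *For $t_0\le t<\theta$, every count is at least $L/C$ and every surplus is at least $-C\ell$. In the first period of a visit the surplus is at most $C\ell$. Moreover,*
$$r_i(t)=(KL/t)^\alpha+o(1).\tag{1}$$

PROOF. (a) An index with count $n\le L$ is at least $(L/n)^\alpha-C-C\ell/\sqrt n$. An index bounded above by a constant therefore requires $n\ge L/C$. If $r_i(t)\le 1+\sup\pi_i$, this applies to $K-1$ prices, so $t\ge KL/C$.

(b) Consider the last use of $(i,x)$ before $\theta$. Its index was then at least $v-\eta$. Suppose it had been used $n'$ times outside runs and $A'\le ML$ times in runs. Let $E$ count the periods before $\theta$, outside runs, in which an earlier pair was used. Set $E=0$ if $x$ is low. Lemma 1 and (C1) give
$$\gamma n'\le C_1E+(\pi_i(p^*)-v+\eta)A'+B(n'+A')+2\sqrt{n'+A'}\,\ln(L+n'+A').$$
Induction along the finite list gives $n'\le CL$. For upper pairs $A'=0$ and all earlier pairs are upper, so the constant does not depend on $M$ or $\eta$. In the setting of Theorem 2 we have $\pi_i(p^*)=v$ and $\eta A'\le\sqrt ML$. The inequality then gives $n'\le C_1(E+\sqrt ML)$, and the same induction applies.

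(c) By period $t$ each firm has used some price at least $aL/2$ times. At its last use, that price's index was the highest and was at most $C$. By the argument for (a), all counts are at least $L/C$. All indices are therefore bounded, and one use moves an index by at most $C\ell/L$.

Each price had the highest index at its last use, so its index is now at least $r_i(t)-C\ell/L$. Likewise $r_i$ falls by at most $C\ell/L$ in a period. These two facts give the surplus bounds.

For fixed $k$, part (b) shows that only $O(kL)$ periods before $\theta$ involve any firm's first $k$ prices. In the other periods, $|\pi_i|$ is uniformly small if $k$ is large. Hence $\sum_{t<\theta}|\pi_i(p_t)|\le\xi KL$ for some deterministic $\xi=o(1)$.

Call a price *typical* if its contribution to this sum is at most $\sqrt\xi L$. All but $o(K)$ of a firm's prices are typical. A typical price has average profit $o(1)$. So if it is resting or just starting a visit,
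$$(L/n_{i,x})^\alpha=r_i(t)+o(1).\tag{2}$$
The remaining prices account for $o(KL)$ periods. Summing the counts gives $t=KL\,r_i(t)^{-1/\alpha}+o(KL)$, which is (1). ∎

### A.2. *The firms meet at $p^*$*

Let $\mathcal G_t$ record the prices through period $t$ and each firm's highest index in periods $K+1,\dots,t$. It does not record the shock in the last use of a resting price. Let $\lambda_i(t)$ be the smallest of firm $i$'s recorded highest indices, so that $\lambda_i\ge r_i$.

For a resting price, let $\mu_{i,x}$ be the index it would have if its last shock had been zero. This is $\mathcal G_t$-measurable. Call period $t$ *tame* if

* all counts lie in $[L/C,CL]$,
* all current highest indices are at most $C$ in absolute value, and
* $-C\le n_{i,x}(\mu_{i,x}-\lambda_i)\le C\ell$ for every resting price.

Tameness is $\mathcal G_t$-measurable. On $\mathcal R$, every period in $[t_0,\theta)$ is tame. Indeed, a resting price's index was at least $\lambda_i(t)$ before its last use and is at most $\lambda_i(t)$ now.

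**LEMMA 3.** *Given $\mathcal G_t$ in a tame period, the firms' next prices are independent. Given also that firm $i$ changes price, the probabilities of any two destinations are within a factor $C\ell$ of each other. Each therefore lies between $1/(C\ell K)$ and $C\ell/K$. If firm $i$'s highest index equals $\lambda_i(t)$, it changes price with probability at least $1/C$.*

PROOF. The joint density of the successive index values is a product of normal densities. The center of each factor depends only on prices, counts and a recorded index. The only unrecorded values are the current indices of resting prices. The observed history requires each of these to lie below all of its firm's highest indices since its last use. The highest index just after a price change is a record low, so this constraint is simply $I_{i,x}<\lambda_i(t)$.

Given $\mathcal G_t$, the resting indices are therefore independent. Each is $N(\mu_{i,x},\sigma_i^2/n_{i,x}^2)$ conditioned to lie below $\lambda_i(t)$. The new shocks are independent of them, which proves the first claim.

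Suppose firm $i$'s largest resting index equals $z\le\lambda_i$. It belongs to $x$ with probability proportional to
$$\frac{n_{i,x}}{\sigma_i}\,H\!\left(\frac{n_{i,x}(\mu_{i,x}-z)}{\sigma_i}\right),$$
where $H$ is the standard normal hazard rate. On $y\ge-C$, the function $H(y)$ lies between two constant multiples of $1+y^+$. In a tame period, the displayed weight thus lies between $1/C$ and $C\ell$ times $L(1+L(\lambda_i-z))$. Whether the firm changes price depends only on $z$ and the new shock. This proves the second claim.

Finally, a given resting index exceeds $\lambda_i-1/L$ with probability at least $1/C$. If the current index equals $\lambda_i$, a shock below $-C$ pushes it under $\lambda_i-1/L$. ∎

Put $t_1=\lceil KL(v-\eta/4)^{-1/\alpha}\rceil$ and $t_2=\lceil KL(v-\eta/2)^{-1/\alpha}\rceil$. We take $a$ small enough that $t_1>2t_0$.

**LEMMA 4.** *With probability $1-O(1/L)$, we have $\theta\le t_2$ and $A(\theta)\ge ML$.*

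PROOF. Work on $\mathcal R$. If $r_i(\theta)<v-\eta$ for some $i$, then $\theta>2t_0$, and (1) at $\theta-1$ forces $\theta>t_2$. It thus suffices to show that $\theta>t_2$ is unlikely. Suppose $\theta>t_2$.

Let $Y_i(t)=n(I-\lambda_i(t))$, where $n$ and $I$ belong to firm $i$'s current price. Then
$$Y_i(t+1)=\big(Y_i(t)+\varepsilon_{i,t}+\pi_i(p_t)+B(n+1)-B(n)-\lambda_i(t)\big)^+ .$$
To see this, note that if the bracket is positive, the firm stays and $\lambda_i$ is unchanged. Otherwise its next highest index is a record low.

Call a period *bad* if some firm uses a high or atypical price, or has $|\pi_i(p_t)|>v/100$. There are $o(KL)$ bad periods before $\theta$. In the other periods of $[t_1,t_2)$, (2) gives $B(n+1)-B(n)\le r_i/2+o(1)$. Since $\lambda_i\ge r_i\ge v/2$, the drift in the recursion is then at most $-v/5$.

It follows that $Y_i\le Q_i+R_i$, where
$$Q_i(t+1)=(Q_i(t)+\varepsilon_{i,t}-v/10)^+,\qquad R_i(t+1)=(R_i(t)+C\,\mathbf 1_{\{t\text{ bad}\}}-v/10)^+ ,$$
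with $Q_i(t_1)=0$ and $R_i(t_1)=Y_i(t_1)\le CL$. Each $R_i$ is positive in only $o(KL)$ periods of $[t_1,t_2)$.

The vector $Q$ is a Markov chain that does not depend on $K$ or $L$. For small $c>0$, the function $\sum_ie^{cQ_i}$ contracts in expectation outside a bounded set. From that set, the origin is reached in one step with probability bounded below. The return time to the origin therefore has finite variance. By Chebyshev's inequality, outside an event of probability $O(1/L)$, $Q=0$ in at least $KL/C$ periods of $[t_1,t_2)$.

Hence there are at least $KL/C$ tame periods in $[t_1,t_2)$ in which all prices are low and all $Y_i=0$. By Lemma 3, each is followed by $p^*$ with probability at least $(C\ell K)^{-N}$. Since $K\le L^{1/N}$, (F2) shows that at least $\ell^2$ runs begin in $(t_1,t_2]$, again outside an event of probability $O(1/L)$.

By (1), all these runs begin with every $r_i\le v-\eta/5$. By (F3), any run beginning in such a state lasts forever with conditional probability at least $1/C$. The probability that $\ell^2$ of them occur is thus $O(1/L)$. ∎

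### A.3. *Proof of Theorem 1*

Now let $\alpha=1$ and $\eta=\gamma$. We may assume that $K$ is large and $K\ge\ell^{14}$, since otherwise the claim is trivial for large $C$. By Lemma 4, the firms charge $p^*$ at least $ML$ times by period $t_2\le2KL/v$. We show that finite runs are unlikely to account for this many periods.

Choose $\kappa\in(0,1)$ so that each firm has a deviation $x_i'$ with $\pi_i(x_i',p^*_{-i})\ge\pi_i(p^*)+3\kappa$. Call a run *early* if $r_i\ge\pi_i(p^*)+\kappa$ during it for some $i$, and *late* otherwise. Early runs precede late runs.

At its target, a firm earns at most $\pi_i(p^*)$ unless an upper pair is in use. So on $\mathcal R$, in any period $t<\theta$ of an early run, the target count $n$ of some firm satisfies
$$0\le L-\kappa n+C_1L+2\sqrt n\ln(L+n).$$
Early runs therefore occupy at most $C_1L$ periods before $\theta$. **Fix $M$ equal to this $C_1$ plus one.** By Lemma 2(a), late runs begin after $2t_0$.

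For $K<s<t$, the definition of the surplus gives
$$Z_{j,x}(t)-Z_{j,x}(s)=n_{j,x}(s)\,[r_j(s)-r_j(t)]+\sum_{s\le s'<t:\ p_{j,s'}=x}\big(\pi_j(p_{s'})+\varepsilon_{j,s'}-r_j(t)\big).\tag{3}$$

**LEMMA 5.** *On $\mathcal R$, consider a visit of firm $i$ to its target that begins after $3t_0/2$. Let $t$ be a period of the visit that is before $\theta$, or that lies in a run begun before $\theta$. Suppose that before $t$ the visit had $k$ periods in runs, with shocks summing to $W_k$, and $b$ other periods. Then*
$$Z_{i,p_i^*}(t)\le C\ell^2-\gamma b/2+k\,(\pi_i(p^*)-r_i)+W_k .\tag{4}$$

PROOF. Take $t_0\le s<t<\theta$, and let $[s,t)$ contain $b$ periods outside runs. Each firm $j$ has a price, other than its target, that is resting at $t$ and is used at most $2b/K$ times in $[s,t)$. For this price $Z(t)\le0$ and $Z(s)\ge-C\ell$. So (3) gives
$$L\,[r_j(s)-r_j(t)]\le C(\ell^2+b/K).\tag{5}$$

We claim that each upper pair is used at most $C(\ell^2+b/K)$ times in any such interval. Suppose this holds for all earlier pairs. By Lemma 1, after $m$ periods of a visit to the present pair, its surplus is at most
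$$C\ell-\gamma m+C(\ell^2+m/K)+3\ell\sqrt m\le C\ell^2 .$$
Now suppose the pair is used $m$ times in $[s,t)$. Combining this surplus bound with (3) and (5) gives
$$-C\ell^2\le C(\ell^2+b/K)-\gamma m+3\ell\sqrt m ,$$
which proves the claim. Each of the boundedly many induction steps looks back by one visit, and so by at most $CL=o(t_0)$ periods. The claim thus holds for all intervals starting after $3t_0/2$.

The visit to the target starts with surplus at most $C\ell$. By (C3), each of its $b$ periods outside runs has drift at most $-\gamma$, except for at most $C(\ell^2+b/K)$ periods with an upper pair. Adding the shocks by (F1) gives (4). The increments during a run are exact, so (4) remains valid until that run ends. ∎

Call a visit to the target *joint* if it contains a period with $p_t=p^*$. Taking $k=0$ in (4), any joint visit covered by Lemma 5 reaches $p^*$ within $h=\lceil C\ell^2\rceil$ periods of its start.

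**LEMMA 6.** *With probability $1-O(1/L)$, the following holds for every firm $i$ and every $\delta\ge L^{-1/2}$. At most $C\ell^9(1+L\delta/K)$ joint visits of firm $i$ reach $p^*$ before $\theta$ and satisfy*
$$r_i<\pi_i(p^*)+\kappa\quad\text{and}\quad|r_i-\pi_i(p^*)|\le\delta .$$

PROOF. The periods before $\theta$ that satisfy both conditions form an interval $J$, which starts after $2t_0$. Put $D=L\delta\ge\sqrt L$. We work on $\mathcal R$ and apply (F2) to trials in tame periods.

By (C1), a visit to a low price has drift at most $-\gamma$, so its surplus never exceeds $C\ell^2$. By (3), each low price of firm $i$ is used at most $CD$ times in $J$. Firm $i$ thus charges low prices in at most $CKD$ periods of $J$.

Each price change leads to a high price with probability at most $C\ell/K$. By (F2), firm $i$ therefore changes price at most $CKD$ times in $J$, and makes at most $C\ell D$ visits to high prices.

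Say that a *rival arrives* in a period if some other firm begins a visit to its target then. After a tame period, this has conditional probability at most $C\ell/K$. Consider a joint visit of firm $i$ that starts at $s$ and first reaches $p^*$ at $s_1\le s+h$. There are three cases.

*Case 1: A rival arrives in $(s,s_1]$.* At most $C\ell^3D$ periods of $J$ lie within $h$ periods after the start of a high visit of firm $i$. By (F2), they contain at most $C\ell^4D/K+\ell^2$ rival arrivals. Each arrival accounts for at most $h$ visits. This case covers at most $C\ell^6(1+D/K)$ visits.

*Case 2: A rival arrives at some $s'\in[s-h,s]$.* Call any price change of firm $i$ with this property *exposed*. Disregard the first $h+1$ periods of $J$, and consider firm $i$'s price in period $s'-1$.

* If that price was low, then $s'$ is a rival arrival following a low-price period of $J$. By (F2), there are at most $C\ell D$ of these.
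* If it was high, then one of firm $i$'s at most $C\ell D$ high visits ended within $h+1$ periods before $s$.

So at most $C\ell^3D$ price changes are exposed. Reveal the rivals' new prices before firm $i$'s destination. By Lemma 3 and (F2), at most $C\ell^4D/K+\ell^2$ exposed changes lead to the target.

*Case 3: No rival arrives in $[s-h,s_1]$.* Each rival's current visit is then joint and began before $s-h$. It therefore contains a $p^*$ period before $s$. Let $s_0$ be the last $p^*$ period before $s$. All rivals charge their targets throughout $[s_0,s_1]$. Thus firm $i$ left its previous joint visit just after $s_0$ and came back while no rival moved. Call such a visit a *return*.

We bound the chance of a return. Condition on $\mathcal G$ at the first $p^*$ period of a joint visit with $\lambda_i\le\pi_i(p^*)+2\kappa$. This inequality holds throughout $J$, because $\lambda_i\le r_i+C\ell/L$ by Lemma 2(c).

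After firm $i$ leaves, and while periods remain tame, each price change is at most $C\ell$ times as likely to lead to the target as to $x_i'$, until one of the two is reached. At $x_i'$, the surplus has drift at least $\kappa$ for as long as the rivals hold their targets. By (F3), with probability at least $1/C$ firm $i$ then does not move before some rival does, which rules out a return.

A return through tame periods therefore has conditional probability at most $1-1/(C\ell)$. Outside an event of probability $O(1/L)$, there are never $\ell^3$ consecutive returns in $J$. The total number of visits is thus at most $\ell^3+1$ times one plus the number in Cases 1 and 2. ∎

**Completing the proof.** Assign each finite late run that begins before $\theta$ to the visit of a firm that ends it. Each visit is assigned at most one run, and each assigned visit is of the kind counted in Lemma 6.

For a visit of that kind, put $\delta=|r_i-\pi_i(p^*)|$, which is bounded by a constant. Let $W_j$ be the sum of firm $i$'s next $j$ shocks in the class of $p^*$ periods, starting from the visit's first such period. Define
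$$\tau=\min\{j:W_j<-C\ell^2-\delta j\},\qquad X=\min\{\tau,\;L,\;C\ell^2/\delta^2\}.$$

We claim that on $\mathcal R$, an assigned run of length $k$ satisfies $\min\{k,L\}\le X$. First, the surplus is nonnegative throughout the visit, so (4) gives $\tau\ge k$. For the last term in $X$, there are two possibilities.

* If $r_i<\pi_i(p^*)$, the run starts with nonnegative surplus and ends with negative surplus. So $\delta k\le\sqrt k\ln(L+k)$.
* If $r_i\ge\pi_i(p^*)$, apply (4) in the run's last period. It gives $\delta k'\le C\ell^2+\sqrt{k'}\ln(L+k')$ for some $k'\ge k-1$.

In both cases $\min\{k,L\}\le C\ell^2/\delta^2$, which proves the claim.

The walk $W$ is independent of the history before the visit's first $p^*$ period. Embed it in a Brownian motion $\widetilde W$. By the reflection formula for Brownian motion with drift, for $y>0$,
$$\Pr\big(\widetilde W_s+\delta s>-y\text{ for all }s\le j\big)\le Cy\,(\delta+j^{-1/2}).$$
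Outside an event of probability $O(1/L)$, the motion varies by at most $\ell$ on each of the first $L$ unit intervals. Hence $\Pr(\tau>j)\le C\ell^2(\delta+j^{-1/2})$ for $j\le L$. Summing over $j$, the conditional mean of $X$ satisfies
$$\mathbb E X\le \frac{C\ell^4}{\max\{\delta,L^{-1/2}\}} .$$

Put $\delta_m=2^mL^{-1/2}$. Group each firm's visits by the smallest $m\ge0$ with $\delta\le\delta_m$. There are $O(\ell)$ groups. In group $m$, keep only the first $C\ell^9(1+L\delta_m/K)$ visits. By Lemma 6, this discards nothing outside an event of probability $O(1/L)$. Since $K\le\sqrt L$, the expected sum of $X$ over the kept visits is at most
$$\sum_m C\ell^9\Big(1+\frac{L\delta_m}{K}\Big)\frac{\ell^4}{\delta_m}\le C\ell^{14}\frac LK .$$
By Markov's inequality, the sum is less than $L$ with probability at least $1-C\ell^{14}/K$.

When all these events hold, finite late runs occupy fewer than $L$ periods before $\theta$. Early runs occupy at most $(M-1)L$. Yet $A(\theta)\ge ML$ by Lemma 4. Some run that begins before $\theta\le t_2\le 2KL/v$ must therefore be infinite. ∎

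### A.4. *Remaining proofs*

PROOF OF THEOREM 2. Choose $M\ge1$ so large that $C_1\sqrt M\le\zeta M$, with $C_1$ as in Lemma 2(b). Take $\eta=\min\{\gamma,M^{-1/2}\}$. At date $\theta$, Lemma 4 gives part (1) and Lemma 2(b) gives part (2). ∎

PROOF OF COROLLARY 1. The failure probabilities in Theorem 1 are summable over the epochs. By the Borel–Cantelli lemma, almost surely only finitely many epochs fail. A successful epoch of length $T$ has at most $2KL/v=O(T^{3/4})$ periods away from $p^*$. Summing over epochs gives the result. ∎

PROOF OF PROPOSITION 1. (1) The first condition gives $v>0$, and gives (C1) for suitable $k_0$ and $u<v$. The second condition and monotonicity give (C3), after raising $u$ if necessary.

For (C2), consider a firm charging the highest price $x$ in the profile. If $x=x^*$, (C3) applies. Otherwise the firm earns at most $\pi_i(x,\dots,x)<\pi^*$. There are finitely many high prices, so we can raise $u$ to cover them all while keeping $u<v$. The third condition and symmetry give (C4).

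(2) The last assumption gives (C1), and gives (C2) at profiles containing a low price. Uniqueness of $p^*$ gives (C2) at the finitely many other profiles, after raising $u$ if necessary.

A firm that cuts its price by one step from $p^*$ gains more than $v$, so its rival gains less than $v$. By monotonicity, this gives (C3) once $u$ is close enough to $v$. The profitable cuts give (C4). ∎
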